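# Joint Cover Times in Social Media Auditing: The Exact Price of Visiting Every State Many Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auditor of Huleihel and Refael watches $\ell$ independent walks on an $n$-state Markov chain, and cannot approve a platform until they have jointly visited every state $k$ times. This takes at least as long as visiting every state once, and at least as long as visiting the hardest single state $k$ times. For one reversible walk, the blanket time theorem of Ding, Lee and Peres shows that the larger of these two times has the right order. For several walks with worst-case starting states, the known general bound loses a factor $\log n$. We prove that, for reversible chains, the worst-case loss is of exact order
$$\min\left\{k,\ \frac{\log n}{\log\log n},\ \frac{\log\log\ell}{\log\log\log\ell}\right\}.$$
Thus the one-walk theorem fails for parallel walks, already for birth-and-death chains, but only by a factor that is bounded in terms of the number of walks. No mixing assumption is needed. As a consequence, we determine the worst-case horizon of the auditor's coverage check up to an absolute constant.

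## 1 Introduction

Social media platforms choose what their users see, and a regulator who cannot inspect the filtering algorithm has to judge it by its feeds. Huleihel and Refael [HR24] model the positions of a feed as independent trajectories of an unknown Markov chain. Their auditor compares this chain with a reference chain, one row at a time. It needs a prescribed number of observations of every row, and it rejects the platform if some state has appeared too rarely.

The duration of such an audit is governed by the *$\ell$-joint-$k$-cover time*, which they introduced: the expected time for $\ell$ walks to visit every state $k$ times between them. There are two evident reasons for this time to be large. It may be hard to reach all the states, or it may be hard to collect $k$ visits to one of them. This raises the following question. *Are these the only two obstacles, and if not, how much can any other obstacle cost?* We answer it for all reversible chains and all values of the parameters.

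### 1.1 Related Work

Earlier results fall into three groups.

1. *One walk, many visits.* Winkler and Zuckerman [WZ96] conjectured that a reversible walk visits every state in roughly its stationary proportion within a constant multiple of the cover time. After progress in [KKLV00], Ding, Lee and Peres [DLP12] proved this. Chan, Ding and Li [CDL21] deduced that the $k$-cover time of a reversible chain is $\Theta(t_{\rm cov}+k/\pi_\star)$, where $\pi_\star$ is the least stationary probability. For one walk there is therefore no third obstacle. Holmes and Peres [HP26] recently studied how this time depends on laziness.

2. *Many walks, one visit.* This subject was developed in [AAK+11, RSS23, HS21]. Hermon and Sousi [HS21] bound the joint cover time of a reversible chain by $O(t_{\rm mix}+t_{\rm cov}/\ell)$. They also observe, in their Remark 1.3, that their argument gives many visits to every state when the walks start from stationarity. These results do not address walks from worst-case states that finish covering long before they mix.

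3. *Many walks, many visits.* The argument of [HR24, Section 4.3] bounds the time needed for $k$ visits to one state, and pays a factor $\log n$ for a union bound over the states.

### 1.2 Main Contributions

#### 1.2.1 Conceptual Contributions

**A third obstacle.** Suppose that a few walks escape from a trap and drift down a long slope. A single escape covers the slope. However, the times spent at different states are independent, so many escapes are needed before every state has many visits. For one reversible walk, this effect is hidden by the time needed to climb the slope from the bottom. Among exponentially many walks, some walk climbs it quickly, and the effect becomes visible.

**Nothing is worse.** We prove a matching upper bound for every reversible chain. In auditing terms, the overhead is bounded by a very slowly growing function of the feed size, however large the set of contents is.

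#### 1.2.2 Technical Contributions

As in [DLP12], we pass from covering to a bound on a Gaussian free field, and from that bound to many visits. We use a network with geometric killing, as in [RSS23, HS21], and the domination theorem of Lupu and Zhai [Lup16, Zha18]. The change of conductances in Lemma 10 is a Doob transform, suggested by the isomorphisms with boundary values in [ALS20]. Lemma 12 adapts the chaining of local times in [KKLV00, BDNP11] to many short walks.

Three further steps handle worst-case starting states.

- An energy argument splits the states into polylogarithmically many sets, in terms of $\ell$, on which the field is small (Lemma 11).
- A quantile of the hitting probabilities accounts for the dependence between successive rounds.
- A small-ball estimate makes the failure probability after $s$ rounds $e^{-cs\log s}$, outside one exceptional event shared by all states (Lemma 8). This produces the denominators in the answer.

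### 1.3 Notations

Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change from line to line and are not optimized. For a nonnegative vector $\mu$, we write $|\mu|$ for its total mass. For $x\ge0$, let
$$\varphi(x)=\frac{\log(x+16)}{\log\log(x+16)}.$$
This function is increasing, is at least $e$, and satisfies
$$\tfrac12\log(x+16)\le\varphi(x)\log\varphi(x)\le\log(x+16).\tag{1}$$

## 2 Framework: Setup and Goal

### 2.1 The setup

Let $P$ be an irreducible transition matrix on a set $V$ of at most $n$ states, where $n\ge|V|\ge2$. Let $\pi$ be its stationary distribution. Run $\ell$ independent walks $X^1,\dots,X^\ell$ from $\mathbf v\in V^\ell$, and let $\mathcal N_y(t)$ be their total number of visits to $y$ at times $0,\dots,t-1$. Put
$$\tau^{(k)}_y=\min\{t:\mathcal N_y(t)\ge k\},\qquad \tau^{(k)}_{\rm cov}=\max_y\tau_y^{(k)}.$$
Following [HR24], the joint cover and hitting times are
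$$t^{(k)}_{\rm cov}(\ell)=\max_{\mathbf v}\mathbb E_{\mathbf v}\tau^{(k)}_{\rm cov},\qquad t^{(k)}_{\rm hit}(\ell)=\max_{\mathbf v,y}\mathbb E_{\mathbf v}\tau^{(k)}_y .$$

### 2.2 The goal

The two evident obstacles give
$$t^{(k)}_{\rm cov}(\ell)\ \ge\ t_\star:=\max\{t^{(1)}_{\rm cov}(\ell),\,t^{(k)}_{\rm hit}(\ell)\}.$$

**Problem 1.** *Given $n,\ell,k$, how large can $t^{(k)}_{\rm cov}(\ell)/t_\star$ be?*

The mean return time to $y$ is $1/\pi(y)$, so $t_\star\le t^{(1)}_{\rm cov}(\ell)+k/\pi_\star$. Hence any upper bound in Problem 1 can replace the factor $\log n$ in the estimate $O((t^{(1)}_{\rm cov}(\ell)+k/\pi_\star)\log n)$ of [HR24, Section 4.3].

**Remark 1.** The lemma in [HR24, Section 2.3] goes on to state, for all irreducible chains, the bound
$$O\Big(\max\Big\{t_{\rm mix},\frac{t_{\rm cov}\log n}{\ell}\Big\}\log n+\frac{k\log n}{\pi_\star}\Big).$$
This form fails without reversibility. Consider the lazy winning-streak chain on $\{0,\dots,n-1\}$. At each step it is active with probability $2^{-n}$, and then it moves from $i$ to $0$ or to $\min\{i+1,n-1\}$ with equal probabilities. Here $t_{\rm mix}=O(2^n)$, $t_{\rm cov}=O(4^n)$ and $\pi_\star=2^{1-n}$. For $k=1$ and $\ell=n2^n$, the stated bound is $O(2^n\log n)$. But a walk from $0$ has $n-1$ active steps within time $(n-1)2^n/(4e)$ with probability at most $4^{1-n}=o(1/\ell)$. The joint cover time is therefore $\Omega(n2^n)$. Our proofs do not use results of [HR24].

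### 2.3 Auxiliary definitions and lemmas

Consider a finite connected electrical network with a root $\partial$, where loops are allowed. Its *Gaussian free field* is the centered Gaussian vector $\eta$ with $\eta_\partial=0$ whose covariance on the other vertices is the inverse of the Laplacian restricted to them. The quantity $\mathbb E(\eta_y-\eta_z)^2$ is the effective resistance between $y$ and $z$. Its reciprocal equals the total conductance at $y$ times the probability that the walk from $y$ reaches $z$ before returning [LP17, Chapter 9].

We use the following published results.

**Lemma 2** ([Zha18, Theorem 3.1]; see also [Lup16]). *Run the unit-rate continuous-time walk on the network from $\partial$. Let $\mathcal L_y$ be the time spent at $y$ divided by the total conductance at $y$, and stop when $\mathcal L_\partial=1$. Then $(\sqrt{2\mathcal L_y})_y$ is stochastically dominated by $(\max\{\eta_y+\sqrt2,0\})_y$.*

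**Lemma 3** ([BLM13, Tal14]). *Let $(\eta_y)_{y\in D}$ be a nondegenerate centered Gaussian vector. Put $d(y,z)^2=\mathbb E(\eta_y-\eta_z)^2$ and $w(D)=\mathbb E\max_{y\in D}\eta_y$.*

*(a) $\operatorname{Var}(\max_y\eta_y)\le\max_y\operatorname{Var}(\eta_y)$.*

*(b) (Sudakov.) For $\rho>0$, the set $D$ is a union of at most $\exp(Cw(D)^2/\rho^2)$ sets of diameter at most $\rho$.*

*(c) (Majorizing measures.) For $o\in D$, there are sets $\{o\}=D_0\subseteq D_1\subseteq\cdots$, eventually equal to $D$, such that $|D_j|\le2^{2^j}$ and $\sum_j2^{j/2}d(z,D_j)\le Cw(D)$ for every $z\in D$.*

Part (c) follows from the usual statement about partitions by choosing nested representatives, starting with $o$.

## 3 Main Results

### 3.1 Warm up: Irreducible chains

**Theorem 4.** *For every irreducible chain, all starting states, and every integer $s\ge C\min\{k,\varphi(n)\}$,*
$$\mathbb P\big(\tau^{(k)}_{\rm cov}>18\,s\,t_\star\big)\le2e^{-s/8}.\tag{2}$$
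*In particular, $t^{(k)}_{\rm cov}(\ell)\le C\min\{k,\varphi(n)\}\,t_\star$.*

### 3.2 Reversible chains

Define
$$\Lambda=\Lambda(n,\ell,k)=\min\{k,\ \varphi(n),\ \varphi(\log\ell)\}.$$

**Theorem 5 (Upper bound).** *For a reversible chain, (2) holds for all starting states and every integer $s\ge C\Lambda$. In particular, $t^{(k)}_{\rm cov}(\ell)\le C\Lambda\,t_\star$.*

**Theorem 6 (Lower bound).** *For all $n\ge2$ and $\ell,k\ge1$, there is a birth-and-death chain with at most $n$ states, and a common starting state, such that*
$$\mathbb P\big(\tau^{(k)}_{\rm cov}\ge c\Lambda\,t_\star\big)\ge\tfrac12 .$$

Birth-and-death chains are reversible, so the answer to Problem 1 for reversible chains is $\Theta(\Lambda)$. The case $\ell=1$ agrees with [DLP12, CDL21]. Taking $\ell\ge e^n$ shows that Theorem 4 is the best possible bound in terms of $n$ and $k$ alone.

### 3.3 The auditing horizon

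Algorithm 2 of [HR24] observes $\mathsf U$ users for $\mathsf T$ steps. Each user has a filtered chain and a reference chain, and each chain supplies $\ell$ trajectories. The algorithm's *coverage check* rejects the platform if some state of one of these chains has fewer than $k$ visits. In the notation of [HR24], $\ell=\mathsf M$ and $k=\bar m$.

**Corollary 7.** *Let $0<\delta\le1/4$, and let $t_\star$ denote its largest value over the $2\mathsf U$ chains. If the chains are reversible and*
$$\mathsf T\ge C\Big(\Lambda+\log\frac{\mathsf U}{\delta}\Big)t_\star,$$
*then the coverage check is passed with probability at least $1-\delta$.*

*Conversely, for all $n,\ell,k,\mathsf U,\delta$, there is a platform whose filtered and reference chains are reversible and identical, and initial feeds, for which the check rejects with probability greater than $\delta$ whenever $\mathsf T<c(\Lambda+\log(\mathsf U/\delta))t_\star$.*

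The product $\log n\cdot\log(\mathsf U/\delta)$ in the analysis of [HR24] thus becomes the sum $\Lambda+\log(\mathsf U/\delta)$, which is optimal. The converse applies to every auditor that performs this check. It is not a lower bound for auditors of other kinds.

## 4 Proofs

In Subsections 4.1 and 4.2, the starting states are fixed, and $s$ is an integer exceeding a sufficiently large absolute constant. The bounds on expectations follow by summing (2) over $s$.

### 4.1 Proof of Theorem 4

#### 4.1.1 Auxiliary Results

Let $t_0$ be the least odd integer with $t_0\ge4t_\star$, so that $t_0\le6t_\star$. By Markov's inequality, from any starting states,
$$\mathbb P(\tau^{(1)}_{\rm cov}\le t_0)\ge\tfrac34,\qquad\mathbb P(\tau^{(k)}_y\le t_0)\ge\tfrac34 .\tag{3}$$
Define
$$a_y=\sum_{t<t_0}P^t(y,y),\qquad m_x(y)=\ell\cdot\mathbb P_x(\text{one walk visits $y$ before time }2t_0).$$
From any state, a walk makes at most $a_y$ expected visits to $y$ in $t_0$ steps. Applying (3) to $\ell$ walks from $x$, and using the Markov property at the first visit to $y$, we get
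$$\tfrac34\le m_x(y)\le\ell,\qquad k\le\tfrac43\,m_x(y)\,a_y .\tag{4}$$

**Rounds.** Divide the first $3st_0$ times into $s$ rounds of length $3t_0$. Call a state *deficient* if it receives fewer than $k$ visits in these rounds. To prove (2), it suffices to bound the probability that some state is deficient.

Let $\mathcal C$ be the event that, in at least $s/2$ rounds, the walks cover $V$ during the first $t_0$ times of the round. By (3), the number of such rounds dominates a $\mathrm{Bin}(s,3/4)$ variable. Hoeffding's inequality gives
$$\mathbb P(\mathcal C^c)\le e^{-s/8}.\tag{5}$$

**Pieces.** A *trial* is the trajectory of one walk in one round. It *hits* a state $o$ if it visits $o$ during its first $2t_0$ times. In that case, its *piece* consists of the $t_0$ consecutive positions that begin with its first visit to $o$. Let $K_o$ be the number of trials that hit $o$.

Reveal the trials round by round, and walk by walk within a round. List the pieces in this order, and continue the list with independent auxiliary pieces. By the strong Markov property, the list consists of i.i.d. trajectories of length $t_0$ started at $o$. On the event $\{K_o\ge N\}$, its first $N$ members are disjoint parts of the actual walks.

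**Levels.** Let $\nu$ be the law of the initial position of a uniformly chosen trial. This is a deterministic probability measure on $V$. The *level* $q(y)$ is the least $m\in\{1,2,4,\dots\}$ such that
$$\nu\{x:m_x(y)\le m\}\ge e^{-s}.\tag{6}$$
By (4),
$$q(y)\le2\ell,\qquad k\le\tfrac43\,q(y)\,a_y.\tag{7}$$
To a level $m$ we attach the numbers
$$b=\max\{m,\log s\},\qquad N=\Big\lceil\frac{sb}{16\log s}\Big\rceil .\tag{8}$$

**Lemma 8.** *Let $q(o)=m$. Let $\mathcal E_o$ be the event that $K_o\ge N$ and the first $N$ pieces visit $o$ at least $s^{-1/4}Na_o$ times. Then $\mathbb P(\mathcal C\setminus\mathcal E_o)\le3e^{-sb/128}$.*

*Proof.* We first show that
$$\mathbb P(\mathcal C\cap\{K_o<N\})\le2e^{-sb/16}.\tag{9}$$
If $m\le\log s$, this event is empty, because $K_o\ge s/2$ on $\mathcal C$.

Suppose that $m>\log s$, so that $b=m\ge2$. Call a walk *poor* if one of its trials starts at a state $x$ with $m_x(o)\le m/2$. By the minimality of $m$, the expected number of poor walks is at most $s\ell e^{-s}$. The walks are independent, so Chernoff's bound and (7) give
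$$\mathbb P(\text{at least $\ell/2$ walks are poor})\le(2es\,e^{-s})^{\ell/2}\le e^{-s\ell/4}\le e^{-sm/8}.$$

Let $W$ be the sum, over all trials, of the conditional probability of hitting $o$ given the earlier trials. If fewer than $\ell/2$ walks are poor, then $W\ge sm/4$. A Bernoulli variable $I$ with mean $p$ satisfies $\mathbb Ee^{-I}\le e^{-p/2}$, so $\mathbb Ee^{W/2-K_o}\le1$. Hence
$$\mathbb P(W\ge sm/4,\ K_o<sm/16)\le e^{-sm/16},$$
and (9) follows.

Next, let $Y$ be the number of visits to $o$ in one piece, so that $\mathbb EY=a_o$. Let $\xi_1,\xi_2,\dots$ be the successive return times to $o$, each truncated at $t_0$. Then $Y=\min\{j:\xi_1+\dots+\xi_j\ge t_0\}$, and Wald's identity gives $a_o\mathbb E\xi_1\le2t_0$. By Markov's inequality,
$$\mathbb P(Y\le j)\le\frac{j\,\mathbb E\xi_1}{t_0}\le\frac{2j}{a_o}.$$
With $\varepsilon=s^{-1/4}$, it follows that
$$\mathbb Ee^{-Y/(\varepsilon a_o)}=\int_0^\infty e^{-v}\,\mathbb P(Y\le v\varepsilon a_o)\,dv\le2\varepsilon .$$
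Thus $N$ pieces make fewer than $\varepsilon Na_o$ visits to $o$ with probability at most
$$(2e\varepsilon)^N\le s^{-N/8}\le e^{-sb/128}.$$
Together with (9), this proves the lemma. ∎

#### 4.1.2 Proof of Theorem 4

If $s\ge2k$, then no state is deficient on $\mathcal C$, and (5) suffices. In general, on $\mathcal E_o$ the number of visits to $o$ is at least
$$\frac{s^{3/4}}{16\log s}\,q(o)a_o\ge k,$$
by (7) and (8). The probability that some state is deficient is therefore at most
$$e^{-s/8}+3n\,e^{-(s\log s)/128}.$$
By (1), this is at most $2e^{-s/8}$ when $s\ge C\varphi(n)$. ∎

### 4.2 Proof of Theorem 5

We keep the notation of Subsection 4.1 and assume that $P$ is reversible. We will replace the union bound over $n$ states by one over $O((1+\log\ell)^3)$ sets.

#### 4.2.1 Auxiliary Results

Put $\lambda=1/t_0$, and define the symmetric matrices
$$g(x,y)=\sum_{t<t_0}\frac{P^t(x,y)}{\pi(y)},\qquad G(x,y)=\sum_{t\ge0}(1-\lambda)^t\frac{P^t(x,y)}{\pi(y)}.$$
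Write $g_y=g(y,y)=a_y/\pi(y)$. Form a network on $V\cup\{\partial\}$ with conductances
$$\kappa(x,y)=(1-\lambda)\pi(x)P(x,y),\qquad\kappa(x,\partial)=\lambda\pi(x).$$
Its Laplacian restricted to $V$ is $\Delta=\operatorname{diag}(\pi)(I-(1-\lambda)P)=G^{-1}$. A *killed walk* is a walk on this network, stopped at $\partial$.

Let $\eta$ be the free field of the network, which has covariance $G$. Let $d$ and $w$ be as in Lemma 3. Finally, let $R$ be the effective resistance of the original chain. For $y\ne z$,
$$1/R(y,z)=\pi(y)\,\mathbb P_y(\text{reach $z$ before returning to }y),$$
and this expression is symmetric in $y$ and $z$.

**Lemma 9.**

*(a) $\langle\mu,G\mu\rangle\le2\langle\mu,g\mu\rangle$ for every vector $\mu$.*

*(b) $g_y/3\le G(y,y)\le2g_y$, and $g_y\le24\ell\,g_x$, for all $x,y$.*

*(c) If $d(y,z)^2\le G(y,y)/2$, then $R(y,z)\le2d(y,z)^2$.*

*Proof.* (a) By the spectral theorem, it suffices to show that
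$$\frac1{1-(1-\lambda)\alpha}\le2\sum_{t<t_0}\alpha^t\qquad\text{for }\alpha\in[-1,1].$$
For $\alpha\ge0$, sum the geometric series in blocks of length $t_0$ and use $(1-\lambda)^{t_0}\le1/e$. For $\alpha<0$, the left side is at most $1$, and the sum is at least $1/2$ because $t_0$ is odd.

(b) The first claim follows from (a) and $(1-\lambda)^{t_0-1}\ge1/e$. By (3), a walk from $x$ visits $y$ before time $t_0$ with probability at least $3/(4\ell)$. Hence
$$G(x,x)\ge G(y,x)=G(x,y)\ge\frac{3}{4e\ell}G(y,y)\ge\frac{G(y,y)}{4\ell},$$
which gives the second claim.

(c) If the network walk from $y$ reaches $z$ before returning, then either it does so without visiting $\partial$, or it reaches $\partial$ before returning. Multiplying the probabilities by $\pi(y)$ gives
$$\frac1{d(y,z)^2}\le\frac1{R(y,z)}+\frac1{G(y,y)}.$$
The claim follows. ∎

The next lemma turns covering from an arbitrary initial measure into a bound on the field.

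**Lemma 10.** *Let $\mu\ge0$ and $H>0$, and suppose that $G\mu\le H$ on a nonempty set $D$. At each $x$, independently start a $\mathrm{Poisson}(\mu(x))$ number of independent killed walks. Then*
$$\mathbb P(\text{the walks cover }D)\le\mathbb P\big(\max_{y\in D}\eta_y\le3\sqrt H\big).$$

*Proof.* Let
$$f=\sqrt H+\frac{G\mu}{\sqrt H},\qquad\sigma=\Delta f=\sqrt H\,\lambda\pi+\frac{\mu}{\sqrt H}.$$
Both are positive. Define a new network by
$$\kappa'(x,y)=f(x)f(y)\kappa(x,y),\qquad\kappa'(x,\partial)=f(x)\sigma(x).$$
The total conductance at $x$ is $f(x)^2\pi(x)$. The restricted Laplacian is $\operatorname{diag}(f)\,\Delta\operatorname{diag}(f)$, so the free field of the new network has the law of $\eta/f$.

Run the walk of Lemma 2 on the new network. Its excursions from $\partial$ form a Poisson process. The factors of $f$ cancel along a path, so the intensity of the path $(x_0,\dots,x_r)$ is
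$$\sigma(x_0)\,\frac{\sigma(x_r)}{\pi(x_r)}\prod_{i<r}(1-\lambda)P(x_i,x_{i+1})\ \ge\ \mu(x_0)\,\lambda\prod_{i<r}(1-\lambda)P(x_i,x_{i+1}).$$
The right side is the intensity of the killed walks in the statement. We may therefore realize those walks as a subset of the excursions.

By Lemma 2, the probability of covering $D$ is at most
$$\mathbb P\big(\eta_y>-\sqrt2f(y)\text{ for all }y\in D\big).$$
To conclude, use $f\le2\sqrt H$ on $D$ and the symmetry of $\eta$. ∎

Lemma 10 requires a bound on $G\mu$, whereas the hitting probabilities only bound $g\mu$. These can be very different, because rare long-lived walks contribute to $G\mu$. The following argument shows that the difference costs only a logarithmic number of sets.

**Lemma 11.** *Let $x\in V$ and $H>0$. Let $A$ be a set of states such that $m_x(y)g_y\le H$ for all $y\in A$. Then $A$ can be partitioned into at most $2+\log\ell$ sets $D$, each with $w(D)\le33\sqrt H$.*

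*Proof.* For a nonempty $S\subseteq A$, define
$$\mu_S(z)=\ell\cdot\mathbb P_x(\text{the first visit to $S$ occurs before time $t_0$, at }z).$$
By (3), $3/4\le|\mu_S|\le\ell$. For $y\in S$, the Markov property shows that $\pi(y)\,(g\mu_S)(y)$ is at most the expected number of visits to $y$ before time $2t_0$ by $\ell$ walks from $x$. That number is at most $2m_x(y)a_y$. So $g\mu_S\le2H$ on $S$, and Lemma 9(a) gives
$$\langle\mu_S,G\mu_S\rangle\le4H|\mu_S|.\tag{10}$$

Let $S'=\{y\in S:(G\mu_S)(y)>8H\}$. If $S'$ is nonempty, apply the Cauchy–Schwarz inequality for $G$, and then (10) for both sets:
$$8H|\mu_{S'}|\le\langle\mu_{S'},G\mu_S\rangle\le4H\sqrt{|\mu_S|\,|\mu_{S'}|}.$$
Thus $|\mu_{S'}|\le|\mu_S|/4$. The sequence $A,A',A'',\dots$ therefore has at most $2+\log\ell$ nonempty terms. We partition $A$ into the nonempty differences $D=S\setminus S'$ of consecutive terms.

Fix such a set $D$. Start a $\mathrm{Poisson}(12\ell)$ number of walks at $x$. Give each an independent lifetime $\zeta$ with $\mathbb P(\zeta>t)=(1-\lambda)^t$. For each walk that enters $S$ before time $t_0$, keep the $\zeta$ positions beginning with its entrance. The kept paths are the killed walks of Lemma 10 for $\mu=12\mu_S$, and $G\mu\le96H$ on $D$.

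The number of walks with $\zeta\ge t_0$ is Poisson with mean at least $4\ell$. By Chebyshev's inequality, it is at least $\ell$ with probability at least $1/2$. Every visit to $S$ that such a walk makes before time $t_0$ is kept. By (3), the kept paths cover $D$ with probability at least $3/8$. Lemma 10 now gives
$$\mathbb P\big(\max_{y\in D}\eta_y\le3\sqrt{96H}\big)\ge\tfrac38 .$$
By (4) and Lemma 9(b), $\operatorname{Var}(\eta_y)\le8H/3$ on $D$. Lemma 3(a) and Chebyshev's inequality yield
$$w(D)\le3\sqrt{96H}+\tfrac83\sqrt H\le33\sqrt H.\qquad∎$$

The last lemma transfers visits from one state to all nearby states.

**Lemma 12.** *Let $D\ni o$ have $d$-diameter at most $\rho$, and suppose that $R\le2d^2$ on $D$. Take $N$ independent walks of length $t_0$ from $o$. Let $L_y$ be their total number of visits to $y$, divided by $\pi(y)$. For $u\ge1$, with probability at least $1-e^{-u}$,*
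$$\min_{z\in D}L_z\ge\frac{L_o}e-C\big(w(D)^2+(N+u)\rho^2\big).$$

*Proof.* We begin with two distinct states $y,z$ and a number $\beta>0$. Write $R=R(y,z)$, and let $\psi(x)=1+\beta\,\mathbb P_x(\text{visit $y$ before }z)$. Define
$$F(y)=\frac{\beta}{(1+\beta)\pi(y)R},\qquad F(z)=-\frac\beta{\pi(z)R},$$
and $F=0$ elsewhere. Then $P\psi=(1-F)\psi\le e^{-F}\psi$, so $\psi(X_t)\exp\big(\sum_{i<t}F(X_i)\big)$ is a supermartingale. Since $1\le\psi\le1+\beta$,
$$\mathbb E\exp\Big(\frac\beta R\Big(\frac{L_y}{1+\beta}-L_z\Big)\Big)\le(1+\beta)^N\le e^{\beta N}.$$
Hence, for every $v>0$, with probability at least $1-e^{-v}$,
$$L_z\ge\frac{L_y}{1+\beta}-\Big(N+\frac v\beta\Big)R(y,z).\tag{11}$$

Take the sets $D_j$ from Lemma 3(c), and let $\gamma=Cw(D)$ be the bound given there. Put
$$u_j=u+2^{j+1},\qquad\Gamma=4\rho\sqrt u+9\gamma.$$
For each $j\ge1$ and each ordered pair of distinct states $y,z\in D_j$, apply (11) with $v=u_j$ and $\beta=d(y,z)\sqrt{u_j}/\Gamma$. The total failure probability is at most
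$$e^{-u}\sum_{j\ge1}(2/e)^{2^{j+1}}\le e^{-u}.$$
Assume that all these inequalities hold.

Fix $z\in D\setminus\{o\}$, and put $r_j=d(z,D_j)$. Let $j_0=0$, and let $j_i$ be the first index with $r_{j_i}\le r_{j_{i-1}}/2$. Stop when $r_{j_i}=0$. Let $z_i$ be a point of $D_{j_i}$ nearest to $z$. This gives a chain from $z_0=o$ to $z$. Its links $d_i=d(z_{i-1},z_i)$ satisfy $d_i\le2r_{j_{i-1}}$, and therefore
$$d_i\le2^{2-i}\rho,\qquad d_i\le4r_{j_i-1}.$$
It follows that $\sum_id_i^2\le6\rho^2$ and $\sum_id_i\sqrt{u_{j_i}}\le\Gamma$. In particular, the parameters $\beta$ along the chain sum to at most $1$. Applying (11) link by link, with $R\le2d^2$, gives
$$L_z\ge\frac{L_o}e-2N\sum_id_i^2-2\Gamma\sum_id_i\sqrt{u_{j_i}}\ge\frac{L_o}e-12N\rho^2-2\Gamma^2 .\qquad∎$$

#### 4.2.2 Proof of Theorem 5

By Theorem 4, it remains to prove (2) for $s\ge C\varphi(\log\ell)$.

**One cell.** Call a nonempty set $D$ a *cell* if, for some $m$ and $h$,
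$$q(y)=m\ \text{ and }\ h\le g_y<2h\quad\text{for all }y\in D,\qquad w(D)\le33\sqrt{2mh}.$$
We claim that every cell satisfies
$$\mathbb P(\mathcal C\cap\{D\text{ contains a deficient state}\})\le e^{-(s\log s)/256}.\tag{12}$$

Let $b,N$ be as in (8), and put $\rho^2=h/\sqrt s$. By Lemma 3(b), $D$ is a union of at most $e^{Cm\sqrt s}$ sets of diameter at most $\rho$. Fix one such set $\tilde D$ and a state $o\in\tilde D$. By Lemma 9(b) and (c), $R\le2d^2$ on $\tilde D$.

Apply Lemma 12 to $\tilde D$ and the first $N$ pieces at $o$, with $u=sb/128$. Since $m\le b$ and $sb\le16N\log s$, its error term is at most
$$C\Big(mh+\frac{(N+u)h}{\sqrt s}\Big)\le\frac{CNh\log s}{\sqrt s}.$$
On $\mathcal E_o$ we have $L_o\ge s^{-1/4}Nh$. So, if $\mathcal E_o$ and the conclusion of Lemma 12 both hold, every $z\in\tilde D$ satisfies
$$L_z\ge\frac{s^{-1/4}Nh}6\ge\frac{s^{3/4}mh}{96\log s}\ge3mh\ge\frac k{\pi(z)}.$$
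The last step uses (7). On $\mathcal E_o$ the pieces belong to the actual walks, so no state of $\tilde D$ is deficient.

By Lemma 8, the probability in (12) is at most
$$e^{Cm\sqrt s}\cdot4e^{-sb/128}\le e^{-sb/256}.$$
Since $b\ge\log s$, this proves the claim.

**All states.** For $x\in V$, let
$$A_x=\{y:m_x(y)\le q(y)\}.$$
Split $A_x$ according to the level $m=q(y)$ and the dyadic interval $[h,2h)$ containing $g_y$. By (7) and Lemma 9(b), there are $O(1+\log\ell)$ choices of each. Lemma 11 applies to every resulting part with $H=2mh$. Hence $A_x$ is a union of at most $C(1+\log\ell)^3$ cells.

By (6), every state $y$ satisfies $\nu\{x:y\in A_x\}\ge e^{-s}$. Therefore, for every outcome,
$$\mathbf 1\{\text{some state is deficient}\}\le e^s\sum_x\nu(x)\,\mathbf 1\{A_x\text{ contains a deficient state}\}.$$
Multiply by $\mathbf 1_{\mathcal C}$ and take expectations. Using (5) and (12), we obtain
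$$\mathbb P(\tau^{(k)}_{\rm cov}>3st_0)\le e^{-s/8}+C(1+\log\ell)^3\,e^{s-(s\log s)/256}.$$
By (1), the second term is at most $e^{-s/8}$ when $s\ge C\varphi(\log\ell)$. ∎

### 4.3 Proof of Theorem 6

**A two-state chain.** Consider the chain on two states that switches with probability $1/(2\ell k)$. From any starting states, some walk is at a given state within $k$ steps with probability at least $1/3$. It then stays there for $k$ times with probability at least $1/2$. Restarting every $3k$ steps gives $t_\star\le18k$.

If all walks start together, then considering the event that none of them moves gives
$$\mathbb P(\tau^{(k)}_{\rm cov}>t)\ge e^{-t/k}\qquad(t=0,1,\dots).\tag{13}$$
Taking $t=\lfloor k/2\rfloor$ proves the theorem when $\Lambda<100$.

**The main construction.** Suppose now that $\Lambda\ge100$. Set
$$s=\lfloor\Lambda/100\rfloor,\qquad r=10(2s)^s,\qquad\theta=r^{-2},\qquad t_1=rk.$$
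Let $x=\min\{n,\log\ell\}$. Since $\varphi(x)\ge100$, we have $x\ge e^{99}$. By (1),
$$\log r\le5s\log(2s)\le\tfrac1{20}\log(x+16).$$
Consequently,
$$r+1\le n,\qquad\ell\theta^r\ge16,\qquad k\ge s+1.$$

The states are $0,1,\dots,r$, and a walk moves as follows.

- At $0$, it moves to $1$ with probability $1/(\ell t_1)$, and otherwise stays.
- At $i\ge1$, its clock rings with probability $1/k$ at each step, and it stays until the clock rings. At a ring, it moves left with probability $\theta$ and right otherwise. A right move at $r$ leaves it at $r$.

The waiting times between rings are independent of each other and of the directions. Each has mean $k$, and is at least $k$ with probability at least $1/e$.

**Both evident obstacles are small.** Fix any starting states and a state $y$. We show that covering $V$, and visiting $y$ at least $k$ times, each happen within $22t_1$ steps with probability at least $1/24$.

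*Case 1: at least $\ell/2$ walks start at $0$.* With probability at least $1-e^{-1/2}\ge1/3$, one of them leaves within $t_1$ steps. Follow the first to leave, breaking ties by index. Its first $r$ rings all point right with probability at least $1-r\theta\ge1/2$, and then it covers $V$.

Let $y\ge1$. Independently of the directions, with probability at least $1/e-1/10\ge1/4$, these rings take at most $10t_1$ steps and the $y$th waiting time is at least $k$. This proves the claim for covering and for $y\ge1$. For $y=0$, a single walk stays at $0$ for $k$ times with probability at least $1/2$.

*Case 2: at least $\ell/2$ walks start in $\{1,\dots,r\}$.* For each of them, the first $r$ rings point right and the next $r$ point left with probability at least $\theta^r/2$. Such a walk visits $r,r-1,\dots,0$. Given these directions, with probability at least $1/4$ the $2r$ rings take at most $20t_1$ steps and the stay at $y$ during the descent lasts at least $k$ times. By independence, some walk succeeds with probability at least $1-e^{-\ell\theta^r/16}\ge1/2$.

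Restarting every $22t_1$ steps gives
$$t_\star\le528\,t_1.\tag{14}$$

**Many visits take longer.** Start all walks at $0$, and let $t=st_1/10$. Let $J$ be the number of walks that leave $0$ within $t$ steps. Then $\mathbb EJ\le s/10$, so $\mathbb P(J>s)\le1/10$.

Condition on the first departure times, and suppose that $J\le s$. The probability that any departed walk moves left within $t$ steps of its departure is at most
$$\frac{st\theta}k=\frac{s^2}{10r}\le\frac1{10}.$$

For $1\le i<r$, let $S_i$ be the sum of the $i$th waiting times of the $J$ departed walks. If there is no left move, then $\mathcal N_i(t)\le S_i$. The variables $S_i$ are independent, and
$$\mathbb P(S_i<k)\ge\mathbb P\big(\mathrm{Bin}(k-1,1/k)\ge s\big)\ge\frac1e\binom{k-1}sk^{-s}\ge\frac{(2s)^{-s}}e .$$
Since $r-1\ge9(2s)^s$, the probability that every $S_i$ is at least $k$ is at most $e^{-9/e}\le1/10$.

Combining the three estimates gives $\mathbb P(\tau^{(k)}_{\rm cov}>st_1/10)\ge7/10$. The theorem follows from (14) and $s\ge\Lambda/200$. ∎

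### 4.4 Proof of Corollary 7

For the upper bound, apply Theorem 5 with $s=\lceil C\Lambda+8\log(4\mathsf U/\delta)\rceil$, and take a union bound over the $2\mathsf U$ chains.

For the converse, use one chain for all filtered and reference feeds, with independent trajectories. If $\Lambda\ge\log(\mathsf U/\delta)$, take the chain and starting state of Theorem 6. The check then fails with probability at least $1/2>\delta$ whenever $\mathsf T<c\Lambda t_\star$.

Otherwise, take the two-state chain, with all walks starting together. If $\mathsf T<(k/2)\log(\mathsf U/\delta)$, then $\mathsf Ue^{-\mathsf T/k}>2\delta$. By (13), the check is passed with probability at most
$$(1-e^{-\mathsf T/k})^{\mathsf U}<e^{-2\delta}\le1-\delta.$$
Since $t_\star\le18k$, this proves the claim. ∎

## 5 Conclusion and Future Research

For reversible chains, the joint $k$-cover time is determined by the joint cover time and the joint $k$-hitting time, up to a factor whose exact worst-case order is $\Lambda$. The lower bound comes from a few walks that escape a trap and pass once through many states.

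Two questions remain. First, the example uses very uneven conductances, and we do not know whether the ratio in Problem 1 is bounded for simple random walks on graphs of bounded degree. Second, our bounds are sharp in the worst case over chains. A constant-factor formula for each individual chain would have to measure the third obstacle as well.
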